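# The Dimension of Approximately Calibrated Convex Losses for Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that rank $m$ items from pairwise comparisons usually minimize a convex surrogate in place of the fraction of misordered comparisons. An exactly calibrated surrogate is known to need order $m^2$ outputs. We determine, up to logarithmic factors, how many outputs are needed when a fixed excess error is tolerated. Without assumptions on the data, the answer is still $m^2$. For every convex surrogate of dimension $d$ and every decoding rule, there is a distribution on which the surrogate misorders half of the comparisons, while the best ranking misorders a fraction $O((d/m^2)^{1/3}\log m)$. Under strong stochastic transitivity, the answer drops to $m$, even if pairs are sampled from an arbitrary unknown distribution. The construction estimates the comparison probabilities from weighted win counts, converts the estimate into a ranking, and merges these steps into one convex loss. We also show that dimension $O(m+m^2\log(2\rho)/\rho)$ gives approximation ratio $\rho$ on all distributions, up to an arbitrarily small additive error.

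## I. Introduction

In supervised ranking, each query comes with $m$ items, and the training data say that one item is preferred to another. The standard measure of error is the *pairwise disagreement*, the probability that the predicted ranking contradicts an observed preference. Since this error is hard to optimize, one trains a model with $d$ real outputs under a convex surrogate loss and decodes the outputs into a ranking. Most methods use one score per item, so $d=m$.

A surrogate is *calibrated* if minimizing it yields an optimal ranking. Ramaswamy and Agarwal [3] proved that this requires $d\ge\binom m2-2$. Their theorem concerns exact optimality, so it leaves room for a much smaller surrogate that is always within one percent of the optimum. Such savings do occur for other losses. For the Jaccard loss, a fixed tolerance reduces the dimension from exponential to polynomial [8]. We ask whether a tolerance helps in ranking.

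Our first contribution is to show that, in general, it saves at most a polylogarithmic factor. Excess error $1/2$ is attainable with one output, by choosing between a fixed ranking and its reverse. Every constant below $1/2$ requires $\Omega(m^2/\log^3m)$ outputs, and so does every constant approximation ratio. The obstruction is a long cycle of preferences, which is almost consistent with a ranking but which a small surrogate cannot distinguish from pure noise.

Our second contribution is to show that strong stochastic transitivity removes this obstruction. The condition covers the Bradley–Terry and Thurstone models and all their variants with unknown monotone links. We place no condition on how often each pair is compared. The sampling distribution then has order $m^2$ unknown parameters, and ordinary win counts can be arbitrarily misleading. Nevertheless, $m\,\mathrm{polylog}(m)$ outputs suffice for every fixed tolerance, and $\Omega(m)$ are necessary.

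### A. Related Work

Duchi, Mackey and Jordan [1] showed that common ranking surrogates are not calibrated. Calauzènes, Usunier and Gallinari [2] ruled out all convex surrogates that sort scores, and the quadratic bound of [3] allows any decoding rule. These results concern exact calibration. Error floors for structured prediction are studied in [5], [6], and calibration on restricted sets of distributions in [4], [7]. We know of no earlier superlinear lower bound for pairwise disagreement at a constant tolerance.

Surrogates of dimension $m$ are calibrated under the low-noise conditions of [1], [4]. Those conditions constrain the products of sampling weights and preference margins, so they do not follow from stochastic transitivity [10] when sampling is arbitrary. If all pairs are equally likely to be compared, sorting by wins is optimal under strong stochastic transitivity and is a 5-approximation in general [11].

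Several of our tools have precedents. The lower bound starts from the flats of distributions that share a surrogate minimizer [3], [9]. Its projection argument is related to rigidity bounds for systems of functions [17]. Circular digraphs, and the count of short forward arcs in Theorem 3, appear in [16].

The basic fit in our upper bound is a weighted and clipped form of the projection onto score differences [12]. Wu et al. [13] showed that, under uniform sampling, this projection retains a constant fraction of a ranking's comparison vector. Refitting on level sets follows multicalibration [14], and setting aside examples after successive convex fits is used in [15]. Eliciting one statistic given another is known as conditional elicitation [23].

## II. Problem Setup

Let $m\ge3$. An *arc* $e=(i,j)$, with $i\ne j$, is the observation that $i$ is preferred to $j$. There are $N=m(m-1)$ arcs. For a distribution $w$ on arcs and a ranking $\sigma$, where $\sigma(i)$ is the position of item $i$, define
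$$L(w,\sigma)=\sum_{\sigma(i)>\sigma(j)}w_{ij},\qquad L^*(w)=\min_\sigma L(w,\sigma).$$

A *convex surrogate of dimension* $d\ge1$ consists of a nonempty convex set $U\subseteq\mathbb R^d$, convex functions $\psi_e:U\to[0,\infty)$, and an arbitrary map $\mathrm{pred}$ from $U$ to rankings. Write
$$\Psi(w,u)=\sum_ew_e\psi_e(u),\qquad \Psi^*(w)=\inf_{u\in U}\Psi(w,u).$$
A sequence $(u_n)$ is *minimizing* for $w$ if $\Psi(w,u_n)\to\Psi^*(w)$. The surrogate is *$(\rho,\eta)$-calibrated* on a class $\mathcal P$ if every $w\in\mathcal P$ and every minimizing sequence satisfy
$$\limsup_n L(w,\mathrm{pred}(u_n))\le\rho L^*(w)+\eta .$$
Ordinary calibration is the case $(1,0)$.

Our constructions satisfy the stronger inequality
$$L(w,\mathrm{pred}(u))\le\rho L^*(w)+\eta+B\big(\Psi(w,u)-\Psi^*(w)\big)\tag{1}$$
for all $w\in\mathcal P$ and $u\in U$, with $B$ independent of $w$ and $u$. It can therefore be averaged over a distribution of queries.

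In [1], [3], a label may be a weighted preference graph. Single arcs are such labels, so our lower bounds apply there. Our upper bounds extend to graphs $y$ of total weight at most one by using $\sum_e y_e\psi_e$.

Let $\omega_{ij}=(w_{ij}+w_{ji})/2$ and $\omega_{ii}=0$. This is the sampling distribution on ordered pairs. We call $w$ *strongly stochastically transitive* (SST) if $w_{ij}=2\omega_{ij}P_{ij}$ for a matrix $P\in[0,1]^{m\times m}$ with two properties:

- $P_{ij}+P_{ji}=1$ for all $i,j$.
- After some relabeling of the items, $P_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$.

The SST distributions form a compact set, since they are a finite union of continuous images of compact sets.

### A. Notation and Outline

The letters $c,C$ denote positive absolute constants. We write $x_+=\max\{x,0\}$, and $\mathrm{clip}_{[a,b]}$ for truncation to $[a,b]$. Arrays indexed by pairs are multiplied entrywise, and a sum without indices runs over all pairs. For a nonnegative array $\mu$, we write $\mu(X)$ for its sum over a set $X$.

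Section III gives the construction and the main results. Section IV explains the lower bound, and Section V explains the construction. Section VI contains the proofs, and Section VII concludes.

## III. Algorithm and Main Results

Say that a surrogate *fails on* $w$ if some minimizing sequence for $w$ has $L(w,\mathrm{pred}(u_n))=1/2$ for all $n$.

**Theorem 1.** *Every convex surrogate of dimension $d$ fails on each of the following:*

*(a) some $w$ with $L^*(w)\le C(d/m^2)^{1/3}\log m$;*

*(b) some $w$ with uniform $\omega$ and $L^*(w)\le\frac14+C(d/m^2)^{1/2}\log^{3/2}m$;*

*(c) some SST distribution $w$ with $L^*(w)\le (d+2)/(m-1)$.*

By part (a), $(\rho,\eta)$-calibration on all distributions, with $\eta<1/2$, requires
$$d\ \ge\ c\left(\frac{1/2-\eta}{\rho\log m}\right)^3m^2.\tag{2}$$
Estimating $w$ by least squares is exactly calibrated in dimension $N$. Hence (2) is tight up to a factor $\log^3m$ for all fixed $\rho\ge1$ and $\eta<1/2$. Part (b) gives the same order for $\rho=1$ and fixed $\eta<1/4$, even under uniform sampling.

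For the upper bounds, we first allow the outputs to be optimized one block at a time. A *staged program* has blocks $u_1,\dots,u_k$, with $u_t$ in a compact convex set $U_t\subset\mathbb R^{d_t}$. Its losses $\psi^t_e(u_1,\dots,u_t)$ are continuous on $U_1\times\dots\times U_{t-1}\times\mathbb R^{d_t}$ and convex in $u_t$. A point $u$ *solves* the program for $w$ if every $u_t$ minimizes $\sum_ew_e\psi_e^t(u_1,\dots,u_{t-1},\cdot)$ over $U_t$. The dimension of the program is $\sum_t d_t$. Lemma 3 will convert any such program into a single convex surrogate.

Algorithm 1 uses one stage repeatedly. Given $a,Q\in[0,1]^{m\times m}$, put $r=P-Q$. The stage $\mathrm{Fit}(a,Q)$ minimizes
$$\sum_{i,j}\omega_{ij}a_{ij}\Big[\phi(x_i-y_j)-r_{ij}(x_i-y_j)+\tfrac12g_i^2-r_{ij}g_i\Big]\tag{3}$$
over $x,y\in[0,2m]^m$ and $g\in[-1,1]^m$. Here $\phi$ is the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. The stage returns $g$ and the array $h_{ij}=\mathrm{clip}_{[-1,1]}(x_i-y_j)$.

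This stage does not require knowledge of $\omega$ or $P$. The objective has the form $\sum\omega(A+PA')$, where $A$ and $A+A'$ are convex in the variables. It is therefore the expectation of the loss $(A_{ij}+A'_{ij}+A_{ji})/2$ assigned to the arc $(i,j)$.

For an integer $J$, let $\Theta_J=\{0,1/J,\dots,1\}$ and $\tau_J^\theta(Q)=(1-J|Q-\theta|)_+$. These arrays sum to one over $\theta\in\Theta_J$. Given $\eta\in(0,1/2)$, set
$$\delta=\frac\eta{20},\qquad T=\Big\lceil\log_2\frac m\delta\Big\rceil,\qquad K=\frac{2T}\delta,\qquad J=\Big\lceil\frac{16K}\delta\Big\rceil,$$
$$\gamma=\Big(\frac{\delta}{6TJ}\Big)^2,\qquad I=\Big\lceil\frac4{\gamma^2}\Big\rceil,\qquad M=\Big\lceil I\log\frac{2m}\gamma\Big\rceil,\qquad R=\Big\lceil\frac{M^2}{\gamma^2}\Big\rceil .$$
Finally, let $G(t)=\min\{Kt,\,t,\,1\}$, which is concave.

---

**Algorithm 1: Staged ranking under SST**

**Step 1: Estimation.** Set $Q^0\equiv1/2$. For each epoch $k=0,\dots,R-1$:

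- For each $\theta\in\Theta_I$, set $a^{\theta,0}=\tau_I^\theta(Q^k)$. For $n=0,\dots,M-1$, obtain $h^{\theta,n}$ from $\mathrm{Fit}(a^{\theta,n},Q^k)$ and set $a^{\theta,n+1}=a^{\theta,n}(1-|h^{\theta,n}|)$.
- Set $Q^{k+1}=\mathrm{clip}_{[0,1]}\big(Q^k+\frac1M\sum_{\theta}\sum_{n<M}a^{\theta,n}h^{\theta,n}\big)$.

Let $Q$ be the average of $Q^0,\dots,Q^{R-1}$.

**Step 2: Cleaning and scoring.** For each $\theta\in\Theta_J$ with $\theta\ge\frac12+\delta$, set $a^\theta=\tau_J^\theta(Q)$. For each phase $n=1,\dots,T$:

- *Clean.* For each such $\theta$, repeat $J$ times: obtain $(h,g)$ from $\mathrm{Fit}(a^\theta,Q)$ and multiply $a^\theta_{ij}$ by $(1-|h_{ij}|)(1-|g_i|)$.
- *Score.* Let $s^n\in[0,m]^m$ maximize $\sum_\theta\sum_{i,j}\omega_{ij}a^\theta_{ij}G(s_i-s_j)$.
- *Remove.* Multiply every $a^\theta_{ij}$ by $\mathrm{clip}_{[0,1]}\big(2-2(s^n_i-s^n_j)\big)$.

**Step 3: Ranking.** Sort the items in decreasing lexicographic order of $(\lfloor2s_i^1\rfloor,\dots,\lfloor2s_i^T\rfloor)$, breaking ties by a fixed rule.

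---

The blocks of this program are the variables of the calls to Fit and the vectors $s^n$. The arrays $a$ and $Q$ are continuous functions of earlier blocks, so they add nothing to the dimension.

**Theorem 2.** *For every $\eta\in(0,1/2)$, there is a convex surrogate of dimension at most $m\,(\eta^{-1}\log m)^{C}$ that satisfies (1) with $\rho=1$ on all SST distributions.*

Theorem 1(c) shows that $d\ge(1/2-\eta)(m-1)-2$ is necessary. For fixed $\eta$, the optimal dimension under SST is thus $m$ up to logarithmic factors.

The last theorem shows that a polynomial dependence on $\rho$, as in (2), cannot be avoided.

**Theorem 3.** *For all $\rho\ge1$ and $\eta>0$, there is a convex surrogate of dimension at most $C(m+m^2\log(2\rho)/\rho)$ that satisfies (1) on all distributions.*

## IV. Hiding a Long Cycle

The lower bound has two parts. First, a surrogate of small dimension treats a large affine family of distributions in the same way. This is a version of the principle in [3], [9] that requires neither differentiability nor the existence of a minimizer.

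**Lemma 1.** *Fix a convex surrogate of dimension $d$ and a distribution $p$. There are a ranking $\sigma$ and a subspace $V\subseteq\mathbb R^N$ of dimension at most $d+2$ with the following property. Suppose $w\ge0$, $\operatorname{supp}w\subseteq\operatorname{supp}p$, and $w-p\perp V$. Then $w$ is a distribution, $L(w,\sigma)=L(p,\sigma)$, and some minimizing sequence for $w$ is decoded to $\sigma$ throughout.*

Second, when $p$ is uniform, this family contains a distribution that some ranking fits almost perfectly. Place the items at random on a circle, and let each item beat those slightly ahead of it. Cutting the circle gives a ranking that violates few arcs. The resulting weights are nearly orthogonal to any fixed subspace of small dimension. The next lemma makes them exactly orthogonal while keeping them nonnegative.

**Lemma 2.** *Let $E$ be a set of arcs, and let $V\subseteq\mathbb R^E$ have dimension at most $D$, where $D\ge1$. Let $\Lambda\ge1$, and let $z:\mathbb R/\mathbb Z\to[-1,\Lambda]$ be a Borel function with mean zero. Draw $\lambda_1,\dots,\lambda_m$ independently and uniformly from $[0,1)$, and put $Z_{ij}=z(\lambda_j-\lambda_i)$ for $(i,j)\in E$. Then there is a random vector $h\in[-1,\Lambda]^E$ such that $h\perp V$ and*
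$$\mathbb E\|h-Z\|_1\le C\sqrt{\Lambda D|E|}\,\log^{3/2}m .$$

## V. Estimation and Ranking in Stages

### A. Merging the stages

Let $\mathcal P$ be a compact set of distributions.

**Lemma 3.** *Suppose a staged program and a map $u\mapsto\sigma(u)$ satisfy $L(w,\sigma(u))\le\rho L^*(w)+\eta_0$ whenever $u$ solves the program for $w\in\mathcal P$. Then, for every $\eta>\eta_0\ge0$, some convex surrogate of the same dimension satisfies (1) on $\mathcal P$.*

The surrogate is a sum of smoothed stage losses with rapidly decreasing weights. The curvature of each stage absorbs the nonconvex dependence of later stages on its variables. In view of this lemma, we only need to analyze exact solutions of Algorithm 1.

### B. Estimating the comparison probabilities

The array returned by Fit has the same weighted row and column sums as the residual $P-Q$. In other words, it accounts for the wins and losses of each item that $Q$ does not explain.

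**Lemma 4.** *Let $(h,g)$ be returned by $\mathrm{Fit}(a,Q)$, and put $\mu=\omega a$ and $r=P-Q$.*

*(i) Every row sum and every column sum of $\mu(r-h)$ is zero.*

*(ii) $\sum\mu h^2+\sum\mu(r-h)^2\le\sum\mu r^2$.*

*(iii) In each row of positive mass, $g_i$ is the $\mu$-average of $r$.*

One fit is not enough. A few comparisons between distant items can balance a large residual on many comparisons between nearby items. Step 1 therefore reduces the weight of the pairs that each fit uses, and then fits again. Under SST, a large residual cannot remain hidden through this process.

**Lemma 5.** *Let $w$ be SST. In epoch $k$, put $\Delta=\sum_\theta\sum_{n<M}\sum\omega a^{\theta,n}|h^{\theta,n}|$. Then*
$$\sum\omega(P-Q^{k+1})^2\le\sum\omega(P-Q^k)^2-\Delta^2/M^2,\tag{4}$$
$$\sum\omega|P-Q^k|\le3\Delta+7\gamma.\tag{5}$$

### C. From estimates to a ranking

An accurate $Q$ does not by itself give a ranking. Its few errors may close long cycles, and the decoder does not know which pairs carry weight. Step 2 addresses this by making the errors small relative to every cut of the true order.

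Label the items as in the definition of SST. For $1\le\ell<m$, define
$$X_\ell^+=\{(i,j):i\le\ell<j\},\qquad X_\ell^-=\{(i,j):j\le\ell<i\},\qquad X_\ell=X_\ell^+\cup X_\ell^-.$$
The *current measure* in Step 2 is $\sum_\theta\omega a^\theta$. It decreases entrywise, and its total mass is at most one.

**Lemma 6.** *Let $w$ be SST. Each phase reduces the current measure of every $X_\ell$ by at least half. Moreover, at the scoring stage of phase $n$, the pairs with $\lfloor2s^n_i\rfloor<\lfloor2s^n_j\rfloor$ have current measure at most $2/K$.*

## VI. Proofs

We prove the three theorems and then the six lemmas.

### A. Proof of Theorem 1

In each part we apply Lemma 1 to a distribution with $p_{ij}=p_{ji}$. Every ranking has loss $1/2$ under such a distribution, so the surrogate fails on every $w$ that the lemma covers.

**(a)** Let $p$ be uniform on all arcs, and put $\beta=(d/m^2)^{1/3}\log m$. If $\beta\ge1/2$, take $w=p$. Otherwise, apply Lemma 2 to all arcs with
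$$\Lambda=1/\beta,\qquad z(t)=\Lambda\mathbf 1\{0<t\le\beta\}-1,$$
and set $w=(\mathbf 1+h)/N$. Then $w\ge0$ and $w-p\perp V$.

Let $\sigma_\lambda$ rank the items by increasing $\lambda$. Given that $\lambda_j-\lambda_i\equiv t \pmod 1$ with $t\in[0,1)$, this ranking violates $(i,j)$ with probability $t$. Hence
$$\mathbb E L(w,\sigma_\lambda)\le\Lambda\int_0^\beta t\,dt+\frac{\mathbb E\|h-Z\|_1}N\le\frac\beta2+C\sqrt{\frac{d\log^3m}{\beta m^2}}\le C'\beta .$$
Some realization attains this bound.

**(b)** Use the same $p$, and let $E=\{(i,j):i<j\}$. Define
$$V'=\{(v_{ij}-v_{ji})_{(i,j)\in E}:v\in V\}.$$
Apply Lemma 2 to $V'$ with $\Lambda=1$, taking $z=1$ on $[0,\frac12)$ and $z=-1$ on $[\frac12,1)$. Set $w_{ij}=(1+h_{ij})/N$ and $w_{ji}=(1-h_{ij})/N$. Then $\omega$ is uniform and $w-p\perp V$.

If $h$ were equal to $Z$, each pair would carry a single arc. Almost surely, $\sigma_\lambda$ would violate it exactly when $|\lambda_i-\lambda_j|>1/2$, which has probability $1/4$. Thus $\mathbb EL(w,\sigma_\lambda)\le\frac14+\mathbb E\|h-Z\|_1/N$, as required.

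**(c)** Let $E$ be a matching of $k=\lfloor m/2\rfloor$ pairs, and let $p$ be uniform on their $2k$ arcs. Define $V'$ as above. Take an extreme point $h$ of $[-1,1]^k\cap(V')^\perp$. At most $d+2$ of its coordinates differ from $\pm1$. Give the two arcs of pair $e$ the weights $(1\pm h_e)/(2k)$. Then $w-p\perp V$ and $L^*(w)\le(d+2)/(2k)$.

To see that $w$ is SST, list the pairs one after another, with the more preferred item first in each pair and any unmatched item last. Set $P_{ij}=1$ whenever $i$ precedes $j$ and they are not matched to each other. ∎

### B. Proof of Theorem 2

Consider any solution of Algorithm 1 for an SST distribution $w$. Summing (4) shows that the values of $\Delta^2$ add up to at most $M^2/4$. The average of $\Delta$ over the epochs is therefore at most $M/(2\sqrt R)\le\gamma/2$. By (5) and convexity,
$$\sum\omega(P-Q)^2\le\sum\omega|P-Q|\le9\gamma.\tag{6}$$

Consider one cleaning repetition, taken over all $\theta$, and put $\mu^\theta=\omega a^\theta$. By Lemma 4(ii), (iii) and the Cauchy–Schwarz inequality, it discards mass at most
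$$\sum_\theta\sum_{i,j}\mu^\theta_{ij}\big(|h^\theta_{ij}|+|g^\theta_i|\big)\le2\Big(\sum\omega(P-Q)^2\Big)^{1/2}\le6\sqrt\gamma .$$
All the cleaning together thus discards at most $6TJ\sqrt\gamma=\delta$.

Let $\sigma$ be the output, let $Y=\{(i,j):\sigma(i)>\sigma(j)\}$, and let $\mu_0$ be the measure at the start of Step 2. For a pair in $Y$, consider the first phase $n$ in which $\lfloor2s_i^n\rfloor\ne\lfloor2s_j^n\rfloor$. If there is one, then $\lfloor2s_i^n\rfloor<\lfloor2s_j^n\rfloor$. In every earlier phase we have $s_i-s_j<1/2$, so the removal factor equals one.

The initial mass of this pair is therefore at most the mass it loses to cleaning plus its mass at the scoring stage of phase $n$. If no such phase exists, the latter is replaced by its final mass. Every pair of distinct items lies in some $X_\ell$, so Lemma 6 gives
$$\mu_0(Y)\le\delta+2T/K+m2^{-T}\le3\delta .$$

Under SST, the true order follows the heavier arc of every pair. Hence
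$$L(w,\sigma)-L^*(w)=4\sum_Y\omega\,(P-\tfrac12)_+ .$$
Moreover, $\mu_0=\omega$ wherever $Q\ge\frac12+\delta+1/J$. Using (6), we obtain
$$L(w,\sigma)-L^*(w)\le4\Big(9\gamma+\delta+\frac1J+\frac{\mu_0(Y)}2\Big)\le18\delta<\eta .$$

The dimension of the program is at most $3m\,[RM(I+1)+TJ(J+1)]+Tm$. Each parameter is bounded by a power of $\eta^{-1}\log m$. Lemma 3 completes the proof. ∎

### C. Proof of Theorem 3

By Lemma 3, it suffices to give a staged program with $L(w,\sigma(u))\le\rho L^*(w)$. Let $\sigma^*$ be an optimal ranking.

If $\rho\le10$, estimate $w$ by least squares. If $\rho\ge m$, minimize $\sum w_{ij}(1-x_i+x_j)_+$ over $[0,m]^m$ and sort by decreasing $x$. Every violated arc has hinge loss at least one, and the choice $x_i=m-\sigma^*(i)$ has value at most $mL^*(w)$.

Now suppose $10<\rho<m$. Put
$$b=\lceil8m/\rho\rceil,\qquad \nu=mb,\qquad k=\lceil\log_2\rho\rceil,\qquad n=16k\nu .$$
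As in a Bloom filter [22], assign to each arc a set $\Gamma(e)$ consisting of $k$ independent uniform draws from $\{1,\dots,n\}$. The probability that some set of size at most $2k\nu$ contains $\Gamma(e)$ for $9\nu$ different arcs is at most
$$2^n\binom N{9\nu}8^{-9k\nu}\le2^{16k\nu}\,2^{9k\nu}\,8^{-9k\nu}<1 .$$
Here we used $\mathrm eN/(9\nu)\le\rho\le2^k$. Fix an assignment for which this event does not occur.

**First stage.** The variables are $x\in[0,m]^m$ and $z\in[0,1]^n$, subject to $\sum_a z_a\le k\nu$. Let $c_e=\max_{a\in\Gamma(e)}(1-z_a)$, and give the arc $e=(i,j)$ the convex loss $(c_e-x_i+x_j)_+$. Let $H$ be the optimal value.

To bound $H$, take $x_i=(m-\sigma^*(i))/b$. At most $\nu$ arcs satisfy $0<\sigma^*(j)-\sigma^*(i)<b$. Let $z$ be the indicator of the union of their sets $\Gamma(e)$. Then every arc consistent with $\sigma^*$ has loss zero, so
$$H\le(1+m/b)L^*(w).$$

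**Second stage.** Let $S=\{e:c_e<1/2\}$. For $e\in S$, the set $\Gamma(e)$ lies in $\{a:z_a>1/2\}$, which has size at most $2k\nu$. Hence $|S|<9\nu$.

Choose vectors $v_e\in\mathbb R^{9\nu}$ such that any $9\nu$ or fewer are linearly independent, for example the columns of a Vandermonde matrix. Use squared loss on a large ball to estimate $\sum_ew_e(\frac12-c_e)_+v_e$. Together with $z$, this vector determines $w$ on $S$.

**Decoding.** Sort by decreasing $\lfloor4x_i+\zeta\rfloor$. Choose $\zeta\in[0,1)$ to minimize the weight of the arcs of $S$ that run from a lower to a higher value of this key. By averaging over $\zeta$, that weight is at most $4\sum_Sw_{ij}(x_j-x_i)_+$. Break ties by an optimal ranking for the restriction of $w$ to $S$, which costs at most $L^*(w)$ on $S$.

A violated arc outside $S$ has $x_i-x_j<1/4$ and $c_e\ge1/2$, so its first-stage loss exceeds $1/4$. Altogether,
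$$L(w,\sigma)\le4H+L^*(w)\le(5+4m/b)L^*(w)\le\rho L^*(w).$$
The dimension is $m+(16k+9)\nu$, and $\nu\le9m^2/\rho$. ∎

### D. Proof of Lemma 1

Restrict attention to the support of $p$, and extend each $\psi_e$ by $+\infty$ outside $U$. We use the following form of Fenchel duality [21, Theorem 16.4]. If the domains of finitely many proper convex functions have a common relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained.

Evaluating at zero gives vectors $v_e\in\mathbb R^d$ with $\sum_ep_ev_e=0$ and
$$\Psi^*(p)=\sum_ep_e\inf_{u\in U}\big(\psi_e(u)-\langle v_e,u\rangle\big).$$
Each infimum is finite. Any minimizing sequence for $p$ must therefore approach all of them simultaneously. If $\sum_ew_ev_e=0$, then $\Psi(w,u)=\sum_ew_e(\psi_e(u)-\langle v_e,u\rangle)$, so the same sequence is minimizing for $w$.

Pass to a subsequence on which the prediction is a fixed ranking $\sigma$. Let $V$ be spanned by the $d$ coordinate vectors of $(v_e)_e$, the all-ones vector, and the indicator of the arcs violated by $\sigma$. ∎

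### E. Proof of Lemma 2

We use two published results.

*Reweighting* [18]. For every matrix with $D$ columns and every $\alpha>0$, one can multiply at most $D/\alpha$ rows by factors in $[0,1]$ so that all leverage scores are at most $\alpha$. The leverage scores are the diagonal entries of the orthogonal projection onto the column space.

*Degenerate U-statistics* [19], [20]. Let $\lambda_1,\dots,\lambda_m$ be independent. For $i<j$, let $f_{ij}(\lambda_i,\lambda_j)$ be bounded in absolute value by $A$. Suppose that, given either argument, it has mean zero and second moment at most $s_{ij}^2$. With $S^2=\sum_{i<j}s_{ij}^2$, for all $t\ge1$,
$$\mathbb P\Big[\Big|\sum_{i<j}f_{ij}\Big|>C(St^{3/2}+At^2)\Big]\le C\mathrm e^{-t}.\tag{7}$$
This follows from [20, Theorem 3.4], whose three variance parameters are all at most $S$.

Put $\kappa=C_0\sqrt\Lambda\log^{3/2}m$, where $C_0$ is a large constant. Reweighting gives $a\in[0,1]^E$, with at most $\kappa^2D$ entries different from one, such that the projection $\Pi$ onto $\{av:v\in V\}$ satisfies $\Pi_{ee}\le\kappa^{-2}$. Define
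$$b_e=\kappa\sqrt{\Pi_{ee}}\in[0,1],\qquad y_e=(1-b_e)Z_e .$$

Fix an arc $f$. Then $(\Pi y)_f=\sum_ec_eZ_e$ for deterministic coefficients satisfying
$$\sum_e c_e^2\le\Pi_{ff},\qquad |c_e|\le\sqrt{\Pi_{ff}\Pi_{ee}}\le\sqrt{\Pi_{ff}}/\kappa .$$
Given either endpoint, $Z_e$ has mean zero. Its conditional second moment is at most $\Lambda$, because $(Z_e+1)(\Lambda-Z_e)\ge0$.

Group opposite arcs together. Then (7) applies with $S^2\le2\Lambda\Pi_{ff}$ and $A\le2\Lambda\sqrt{\Pi_{ff}}/\kappa$. Take $t$ to be a large multiple of $\log m$, and then take $C_0$ large. A union bound shows that, with probability at least $1-m^{-4}$,
$$|(\Pi y)_f|\le b_f\qquad\text{for all }f\in E.$$

On this event, set $h=a(y-\Pi y)$. Otherwise set $h=0$. In both cases $h\perp V$. Since $-(1-b_e)\le y_e\le(1-b_e)\Lambda$, we also have $h\in[-1,\Lambda]^E$.

On the good event,
$$|h_e-Z_e|\le(1-a_e+b_e)|Z_e|+b_e .$$
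We have $\mathbb E|Z_e|\le2$. Since $\operatorname{tr}\Pi\le D$, we have $\sum_e b_e\le\kappa\sqrt{D|E|}$. Also,
$$\sum_e(1-a_e)\le\min\{\kappa^2D,|E|\}\le\kappa\sqrt{D|E|}.$$
By the Cauchy–Schwarz inequality, the bad event contributes at most $|E|\sqrt\Lambda\,m^{-2}\le\sqrt\Lambda$. Hence $\mathbb E\|h-Z\|_1\le6\kappa\sqrt{D|E|}$. ∎

### F. Proof of Lemma 3

Let $U=\prod_tU_t$. Let $\operatorname{gap}(w,u)$ be the largest suboptimality of a block $u_t$ in its own stage, with the earlier blocks held fixed. This function is continuous.

**Decoding.** We claim that, for some $\epsilon>0$, every $u\in U$ admits a ranking $\sigma$ such that
$$L(w,\sigma)\le\rho L^*(w)+\eta\qquad\text{for all }w\in\mathcal P\text{ with }\operatorname{gap}(w,u)\le\epsilon.\tag{8}$$
Otherwise, there are points $u^{(n)}$ that admit no such ranking for $\epsilon=1/n$. Passing to a subsequence, assume $u^{(n)}\to u$. The ranking $\sigma(u)$ violates (8) at $u^{(n)}$ for some $w^{(n)}\in\mathcal P$. Any limit point $w$ of this sequence has $\operatorname{gap}(w,u)=0$ and $L(w,\sigma(u))\ge\rho L^*(w)+\eta$. This contradicts the hypothesis.

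Let $\mathrm{pred}(u)$ be the first ranking, in a fixed enumeration, that satisfies (8).

**Smoothing.** Extend each stage loss to the whole space by projecting its earlier blocks onto their domains. Convolve it with a smooth probability density of small support, and add a small positive multiple of $\|u_t\|^2$. This gives smooth functions $\tilde\psi_e^t$ that are within $\epsilon/6$ of $\psi^t_e$ on $U$. Their Hessians in $u_t$ are at least $2\alpha$ times the identity, for some $\alpha>0$. Let $H$ bound the norms of their full Hessians on $U$.

**Merging.** We choose positive weights $\lambda_1\ge\dots\ge\lambda_k$ in turn. Suppose that, for every $e$, the Hessian of $\sum_{t'<t}\lambda_{t'}\tilde\psi_e^{t'}$ in the first $t-1$ blocks is at least $c_t>0$ times the identity. Add $\lambda_t\tilde\psi^t_e$. In a direction $(v,v')$, where $v'$ lies in block $t$, the Hessian form is at least
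$$c_t\|v\|^2+\lambda_t\big(2\alpha\|v'\|^2-2H\|v\|\|v'\|-H\|v\|^2\big)\ge\big(c_t-\lambda_t(H+H^2/\alpha)\big)\|v\|^2+\lambda_t\alpha\|v'\|^2 .$$
This is positive definite for small $\lambda_t$. Thus $\psi_e=\sum_t\lambda_t\tilde\psi_e^t$ is convex on $U$, and adding a constant makes it nonnegative. We also take the weights to decrease fast enough that, for every $t$ and $e$, the oscillation of $\sum_{t'>t}\lambda_{t'}\tilde\psi_e^{t'}$ on $U$ is at most $\lambda_t\epsilon/3$.

Suppose $\Psi(w,u)-\Psi^*(w)\le\lambda_k\epsilon/3$. Changing only $u_t$ leaves the earlier terms unchanged, so it can improve the expected value of $\tilde\psi^t$ by at most $2\epsilon/3$. Hence $\operatorname{gap}(w,u)\le\epsilon$, and (8) applies. Since $L\le1$, inequality (1) holds for all $u$ with $B=3/(\lambda_k\epsilon)$. ∎

### G. Proof of Lemma 4

The objective (3) separates into a function of $(x,y)$ and a function of $g$. The latter is a weighted least-squares problem, which gives (iii).

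Because $|r|\le1$, the function $\phi(t)-rt$ is nondecreasing for $t\ge1$ and nonincreasing for $t\le-1$. Given any $(x,y)\in\mathbb R^{2m}$, sort its coordinates and shrink every consecutive gap larger than one to exactly one. This does not increase the objective, and a translate of the result lies in the box. A minimizer over the box is therefore a global minimizer. Its gradient vanishes, which gives (i).

Put $t_{ij}=x_i-y_j$. By (i), $\sum\mu\,t(r-h)=0$. We also have $(h-t)(r-h)\ge0$ entrywise, since $|r|\le1$. Hence $\sum\mu\,h(r-h)\ge0$, which is equivalent to (ii). ∎

### H. Proof of Lemma 5

Write $r=P-Q^k$.

**Proof of (4).** At each pair, the numbers $a^{\theta,n}/M$ sum to at most one. Clipping moves no entry away from $P$. By convexity and Lemma 4(ii), the squared error decreases by at least
$$\frac1M\sum_{\theta,n}\sum\omega a^{\theta,n}\big[r^2-(r-h^{\theta,n})^2\big]\ge\frac1M\sum_{\theta,n}\sum\omega a^{\theta,n}(h^{\theta,n})^2\ge\frac{\Delta^2}{M^2}.$$

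**Proof of (5).** Fix $\theta$, and put
$$\mu_n=\omega a^{\theta,n},\qquad W=\sum\mu_0,\qquad \Delta_\theta=\sum(\mu_0-\mu_M),\qquad z=P-\theta,\qquad \kappa=1/I .$$
Then $\kappa\le\gamma^2/4$, and $|z-r|\le\kappa$ on the support of $\mu_0$. Call a pair *large* if $|z_{ij}|\ge\gamma$, and *small* otherwise.

*An arrangement on a line.* For each row $i$, the columns with $z_{ij}\ge0$ form a suffix, and this suffix shrinks as $i$ increases. We can therefore interleave the $m$ rows and the $m$ columns, each in increasing order, so that row $i$ precedes column $j$ exactly when $z_{ij}\ge0$.

Identify each pair with the interval between its row and its column. Call the interval *positive* if the row comes first, and *negative* otherwise. By SST, if one interval contains another of the same sign, then the outer one has at least as large a value of $|z|$.

Scan the line from the left and divide it greedily into maximal segments that do not contain large intervals of both signs. There are fewer than $2m$ boundaries. An interval that crosses two boundaries contains a whole segment and the point following it. It thus contains large intervals of both signs, and so it is itself large. Consequently, every small pair crosses at most one boundary.

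*Large pairs that cross a boundary.* Fix a boundary, and let $X$ be the set of pairs crossing it. Define
$$\chi_{ij}=\mathbf 1\{\text{row }i\text{ is to its left}\}-\mathbf 1\{\text{column }j\text{ is to its left}\}.$$
Then $\chi z=|z|$ on $X$, and $\chi=0$ elsewhere. Lemma 4(i) gives $\sum\mu_n\chi(r-h^{\theta,n})=0$. Therefore
$$\sum_X\mu_n|z|\le\mu_n(X)-\mu_{n+1}(X)+\kappa\mu_n(X).\tag{9}$$

If $\mu_{n+1}(X)\le(1-\kappa)\mu_n(X)$ for all $n<M$, then $\mu_M(X)\le\gamma W/(2m)$. Otherwise, (9) gives, for some $n$,
$$\gamma\,\mu_n(X\cap\text{large})\le2\kappa\,\mu_n(X)\le\tfrac12\gamma^2\mu_n(X).$$
This implies $\mu_n(X\cap\text{large})\le\gamma\,\mu_n(X\cap\text{small})$. The measures decrease with $n$, so in both cases
$$\mu_M(X\cap\text{large})\le\gamma\,\mu_0(X\cap\text{small})+\gamma W/(2m).$$
Let $F$ be the set of large pairs that cross some boundary. Summing over the boundaries gives $\mu_M(F)\le2\gamma W$. Hence
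$$\mu_0(F)\le2\gamma W+\Delta_\theta.\tag{10}$$

*The remaining pairs.* Let $\varepsilon_i\in\{\pm1\}$ be the common sign of the large intervals inside the segment of row $i$, with $\varepsilon_i=1$ if there are none. For every pair,
$$|z_{ij}|\le\varepsilon_iz_{ij}+2\gamma+2\cdot\mathbf 1_F(i,j).$$
By the row identities in Lemma 4(i),
$$\sum\mu_0\,\varepsilon_iz\le\sum\mu_0|h^{\theta,0}|+\kappa W\le\Delta_\theta+\kappa W .$$
Combining these bounds with (10) yields
$$\sum\mu_0|r|\le3\Delta_\theta+(6\gamma+2\kappa)W\le3\Delta_\theta+7\gamma W .$$
As $\theta$ varies, the measures $\mu_0$ sum to $\omega$ and the numbers $\Delta_\theta$ sum to $\Delta$. This proves (5). ∎

### I. Proof of Lemma 6

Fix $\ell$ and omit it from the notation.

**Cleaning.** Consider one repetition at level $\theta$. Let $\mu$ and $\mu'$ be the values of $\omega a^\theta$ before and after it. Put $z=P-\theta$, so that $|z-r|\le1/J$ on the support of $\mu$.

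In each row, $z_{ij}$ is nondecreasing in $j$. Its $\mu$-average over the columns $j>\ell$, when defined, is therefore at least its average over the whole row. By Lemma 4(iii), the latter is at least $g_i-1/J$. Thus
$$\sum_{X^+}\mu z\ge-\sum_{X^+}\mu\,(|g_i|+1/J).$$
Subtracting the first $\ell$ column identities in Lemma 4(i) from the first $\ell$ row identities gives
$$\sum_{X^+}\mu(r-h)=\sum_{X^-}\mu(r-h).$$
Together, these imply
$$\sum_{X^-}\mu z\ge-\sum_X\mu\,\big(|h|+|g_i|+2/J\big).$$
On $X^-$ we have $P\le1/2$, and hence $z\le-\delta$. Also, $\mu(|h|+|g_i|)\le2(\mu-\mu')$. It follows that
$$\delta\,\mu(X^-)\le2\big(\mu(X)-\mu'(X)\big)+2\mu(X)/J .$$

Let $\nu_0$ and $\nu$ be the current measures before and after the cleaning in this phase. Sum the last inequality over the $J$ repetitions and over $\theta$. Since the measures decrease,
$$\nu(X^-)\le\frac{4\,\nu_0(X)}{J\delta}\le\frac{\nu_0(X)}{4K}.\tag{11}$$

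**Scoring and removal.** As in the proof of Lemma 4, shrinking consecutive gaps larger than one does not worsen the scoring objective. Hence $s=s^n$ is a maximizer over all of $\mathbb R^m$.

Increase $s_1,\dots,s_\ell$ by the same small amount. Pairs in $X^+$ with $s_i-s_j<1$ gain at rate at least one, and the other pairs in $X^+$ lose nothing. Pairs in $X^-$ lose at rate at most $K$. Optimality gives
$$\nu\big(X^+\cap\{s_i-s_j<1\}\big)\le K\nu(X^-).$$
The removal step deletes every pair with $s_i-s_j\ge1$. By (11), the mass left on $X$ is at most $(K+1)\nu(X^-)\le\nu_0(X)/2$.

**Rounding.** Let $\zeta$ be uniform on $[0,1)$. The difference $\lfloor s_i+\zeta\rfloor-\lfloor s_j+\zeta\rfloor$ equals $\lfloor s_i-s_j\rfloor$ or $\lceil s_i-s_j\rceil$, and its mean is $s_i-s_j$. Since $G$ is affine between consecutive integers, this rounding preserves the expected objective.

The vector $\lfloor s+\zeta\rfloor$ is therefore optimal for almost every $\zeta$. It is a right-continuous step function of $\zeta$, so it is optimal for every $\zeta\in[0,1)$.

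The optimal value is nonnegative, because $G(0)=0$. Moreover, $G\le1$ everywhere and $G\le-K$ on negative integers. Hence, for every $\zeta$,
$$\nu\{(i,j):\lfloor s_i+\zeta\rfloor<\lfloor s_j+\zeta\rfloor\}\le1/K .$$
Apply this with $\zeta=0$ and $\zeta=1/2$, and use the identity $\lfloor2x\rfloor=\lfloor x\rfloor+\lfloor x+\frac12\rfloor$. ∎

## VII. Conclusions

For every fixed tolerance in $(0,1/2)$, a convex surrogate for pairwise disagreement needs dimension $m^2$ in general and dimension $m$ under strong stochastic transitivity, both up to logarithmic factors. The second statement holds for arbitrary sampling of pairs.

Two gaps remain. When the approximation ratio $\rho$ grows with $m$, our lower and upper bounds scale as $\rho^{-3}$ and $\rho^{-1}$, and we do not know the correct exponent. In addition, Theorem 2 concerns dimension only. Its logarithmic exponent is large, and we give no useful bound on the constant $B$ in (1). It would be interesting to find a surrogate of nearly linear dimension for which $B$ is polynomial in $m$.

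## References

[1] J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

[2] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

[3] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[4] H. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.

[5] A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

[6] K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

[7] E. Nueve et al. Trading off consistency and dimensionality of convex surrogates for multiclass classification. *NeurIPS*, 2024.

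[8] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[9] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.

[10] N. Shah, S. Balakrishnan, A. Guntuboyina, and M. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 63(2), 2017.

[11] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms*, 6(3), 2010.

[12] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1), 2011.

[13] R. Wu, J. Xu, R. Srikant, L. Massoulié, M. Lelarge, and B. Hajek. Clustering and inference from pairwise comparisons. arXiv:1502.04631, 2015.

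[14] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[15] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[16] H. Huang, J. Ma, A. Shapira, B. Sudakov, and R. Yuster. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. *Combinatorics, Probability and Computing*, 22(6), 2013.

[17] Yu. Malykhin. Widths and rigidity. *Sbornik: Mathematics*, 215, 2024.

[18] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[19] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000.

[20] C. Houdré and P. Reynaud-Bouret. Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, Birkhäuser, 2003.

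[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[22] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7), 1970.

[23] S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18(2), 2015.
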